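# Smoothness Types Are Complete for Expected Values of Loop-Free Arithmetic Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** ADEV soundly differentiates expected values of probabilistic programs, at the price of a type system that forbids comparisons involving the parameters. Many rejected programs have smooth expected values. Do the types exclude these objectives, or only certain ways of writing them?

We prove a completeness theorem for loop-free *arithmetic* programs: higher-order programs with rational constants, the four field operations, arbitrary comparisons, and Bernoulli, uniform and Gaussian draws. We give a compiler from these programs to well-typed ones that preserves the expected value whenever it is continuously differentiable on $\mathbb R^m$. ADEV then yields a gradient estimator that is unbiased at every parameter, has locally bounded moments of all orders, and uses a bounded number of real operations. For one parameter the output also meets ADEV's domination condition, so ADEV's soundness theorem has an exact converse on this fragment. The main tool is a theorem on cancellation: an arithmetic program whose expected value is bounded has the same expected value as one whose *output* is bounded, uniformly in the parameters. The compiler is effective, but we give no useful bound on the size of its output.

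## 1 Introduction

A system for differentiating expected values should give correct answers, and it should be able to express the objectives that have derivatives. ADEV [Lew et al. 2023] settles the first requirement. If a program passes its smoothness-tracking type checker, has an expected value and meets a domination condition, then that value, the *loss*, is continuously differentiable, and ADEV estimates the derivative without bias.

The second requirement was left open. Lew et al. [2023, §9] note that their types reject some programs with differentiable losses, for which standard strategies supply no estimator. Two examples show the difficulty. Here the $z_i$ are standard normal, $u,v$ are uniform, brackets denote indicators, and division by zero returns zero:

$$t_1(\theta)=[z_1z_2+z_3z_4\le\theta],\qquad t_2(\theta)=\theta^2+\frac1\theta\Big([u^2+v^2\le1]-\frac1{1+u^2}\Big).$$

The loss of $t_1$ is the Laplace distribution function. It is $C^1$, although the branch boundary becomes singular and changes topology at $\theta=0$. The loss of $t_2$ is $\theta^2$, because both terms in parentheses have mean $\pi/4$. Differentiating its runs gives variance of order $\theta^{-4}$. So the smoothness of a loss can rest on an identity between integrals that no single run reveals.

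We show that, for loop-free arithmetic programs, every $C^1$ loss also has a well-typed implementation. That implementation always takes three steps:

- Draw a random scale $s\in(0,1]$.
- Draw a Gaussian point $x$ with mean $\theta$ and standard deviation $s$, using ADEV's score-function primitive. This is the only use of $\theta$.
- Run a loop-free program on $x$, with arbitrary branching, whose output is $O(s)$.

The small output offsets the score, which has size $1/s$. The work lies in choosing the last program so that the original loss is recovered exactly.

***Contributions.*** For loop-free arithmetic programs (§2.1), we establish:

1. **Completeness.** A compiler maps each program to a well-typed one, with the same loss whenever that loss is $C^1$ on $\mathbb R^m$. ADEV's estimator for the result is unbiased everywhere and has locally bounded moments of all orders (Theorem 6.2). Nothing is assumed about branch boundaries or the source's variance.
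2. **A converse to soundness.** With one parameter, a loss is $C^1$ if and only if it is the loss of a well-typed program meeting ADEV's domination condition (Corollary 8.1).
3. **Removal of cancellation.** A loss that is bounded on a semialgebraic set is, on that set, the loss of a program with bounded output (Corollary 5.2).
4. **The need for Gaussians.** If the converse also held without Gaussian draws, $1/\pi$ would be a period, which is conjectured to be false (Proposition 7.3).

***Key challenges.***

1. **Challenge: Losses have no closed form.** Differences of nearby losses are small, but differences of their estimates need not be. A loop-free program cannot take more samples as $s$ shrinks.

   **Solution: Expansions that carry estimators.** We expand losses in powers and logarithms, and keep a bounded estimator for every coefficient and remainder (§4).

2. **Challenge: Cancellation is hard to recognize.** As $t_2$ shows, deciding smoothness includes deciding equality of integrals, for which no algorithm is known.

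   **Solution: Deletion by exponent.** The compiler discards every term whose exponents make it too large. If the loss is smooth, these terms sum to zero (§5).

3. **Challenge: Smoothing introduces bias.** Gaussian smoothing at a fixed scale changes the loss.

   **Solution: An identity across all scales.** We write the loss as an integral of corrections along the heat flow, and sample one of them (§6).

## 2 Background: Arithmetic Programs and Their Estimators

### 2.1 Source Language and ADEV

An *arithmetic program* is a closed term of type $\mathbb R^m\to P\,\mathbb R$ in the simply typed monadic calculus with products, Booleans and conditionals. It may use rational constants, $+,-,\times,\div$, comparisons on all reals, and the primitives `flip`, `uniform` and `normal`. There is no recursion. To make programs total, we set $x\div0=0$, read `flip` $p$ as $[u<p]$, and read `normal`$(\mu,\sigma)$ as $\mu+\sigma z$. The loss $L_t(\theta)$ is the mean output of $t$, defined when the output is absolutely integrable.

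We call a program *well typed* if it also obeys the smoothness discipline of Lew et al. [2023, §§5–6]. We recall what we need.

*Types.* Each numeric type has a smooth and a non-smooth version. Parameters are smooth, and comparisons accept only non-smooth values. A coercion $\lfloor\cdot\rfloor$ turns a non-smooth value into a smooth one with zero tangent, and there is no coercion back. Arithmetic is available at the numeric types on which it is well defined, so a smooth division never has a zero denominator. The primitives `uniform` and `normal_REINFORCE` return non-smooth values.

*Translation.* ADEV propagates dual numbers. At `normal_REINFORCE`, it adds to the tangent of the result the product of the result's value and the tangent of the log density.

*Soundness.* The *witness* $h(\theta,\omega)$ of a well-typed program is its output times the densities of its continuous draws $\omega$, averaged over its coin flips. Thus $L_t(\theta)=\int h(\theta,\omega)\,d\omega$. The *domination condition* asks that, locally in $\theta$, $|\nabla_\theta h|$ be bounded by an integrable function of $\omega$. Suppose $m=1$, the loss is everywhere defined, and this condition holds. Then ADEV's output is unbiased for $L_t'$. Since $h$ is $C^1$ in $\theta$, dominated convergence also shows that $L_t$ is $C^1$.

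### 2.2 Semialgebraic Estimators

Throughout, *semialgebraic* means definable in the ordered field of reals without parameters. By quantifier elimination, such sets are described by polynomial inequalities with integer coefficients. A *Nash* function is an analytic semialgebraic function. See Bochnak et al. [1998] for background.

A *seed* $\omega$ is a finite vector of independent uniform and standard normal variables. We write $Z$ for a standard normal vector, $\gamma$ for its density, and $\gamma_s$ for the density of $sZ$. We put $\langle x\rangle=1+|x|^2$. The constants $C$ and $M$ may change from line to line.

**Definition 2.1 (estimator).** An *estimator* of $F:X\to\mathbb R$ is a semialgebraic function $Y(x,\omega)$ such that, for each $x\in X$, $Y(x,\cdot)$ is integrable with mean $F(x)$. Bounds on an estimator must hold for all seeds.

**Lemma 2.2 (programs and estimators).**

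1. From an arithmetic program one can compute a semialgebraic $Y(\theta,\omega)$ that is distributed as its output.
2. Let $Y$ be semialgebraic with $|Y(x,\omega)|\le B(x)$, where $B$ is a polynomial over $\mathbb Q$. Then some division-free arithmetic program has outputs in $\{-B(x),0,B(x)\}$, mean $\mathbb E Y$, and absolute mean $\mathbb E|Y|$.

*Proof.* For (1), evaluate the program symbolically, using a fresh seed coordinate at each draw and branching at each comparison. Every branch terminates because the calculus is strongly normalizing, so the tree is finite. Its tests and leaves are semialgebraic.

For (2), draw $\omega$ and a further uniform $v$. Return $B$ if $Y>vB$, return $-B$ if $Y<-vB$, and otherwise return $0$. Quantifier elimination turns both tests into polynomial comparisons. ∎

Estimators can be added, and they can be multiplied if they use independent seeds. We will also need three explicit estimators. Let $u$ be uniform and $z$ standard normal. Let $T_i$ be the partial sums of independent exponential variables, each generated as $(z_1^2+z_2^2)/2$, with $T_0=0$. For $x>0$ and $\lambda\ge0$,

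$$\log x=\mathbb E\,\frac{x-1}{1+u(x-1)},\tag{1}$$

$$\lambda^ie^{-\lambda}=i!\;\mathbb E\,[T_i\le\lambda<T_{i+1}],\tag{2}$$

$$\frac1{\sqrt{2\pi}}=\mathbb E\,[z>0]\Big(\frac z{1+z}+\frac1{(1+z)^2}\Big).\tag{3}$$

Equation (2) is the law of a Poisson process. Equation (3) follows by integrating the derivative of $\gamma(z)/(1+z)$. For $x\le1$, the estimator in (1) is bounded by $1/x$. Applying it to $x^{1/n}$ and multiplying by $n$ gives an estimator of $\log x$ bounded by $nx^{-1/n}$.

### 2.3 Proof Technique: Preparation and Rectilinearization

We use two standard theorems. The first is the preparation theorem of Lion and Rolin [1997], in the version of Miller [2006] for Weierstrass systems, applied to algebraic power series.

**Fact 2.3 (preparation).** Given finitely many semialgebraic functions on $X\times(0,1)$, this set has a finite semialgebraic partition into graphs over subsets of $X$ and *bands*

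$$\{(x,y):x\in X',\ A(x)<\tilde y<B(x)\},\qquad \tilde y=\pm(y-\zeta(x)).$$

Here $A,B,\zeta$ are semialgebraic, $A<B$, and either $A\equiv0$ or $A>0$. On each band there is an integer $n\ge1$ such that every given function has the form

$$\mu_0\cdot U(\mu_1,\dots,\mu_p).$$

Each $\mu_j$ is a *monomial* $f(x)\tilde y^{\,i/n}$, with $f$ semialgebraic and $i\in\mathbb Z$. The monomials $\mu_1,\dots,\mu_p$ are bounded, and $U$ is Nash and positive near the closure of their joint range.

**Fact 2.4 (rectilinearization).** Given finitely many semialgebraic functions $f_i$ on $X$, there are finitely many semialgebraic maps $\chi:(0,1)^d\to X$, with $d\ge0$ varying, whose images cover $X$ and which have the following property. Each $f_i\circ\chi$ is either zero or of the form $w^eU(w)$, where $e\in\mathbb Z^d$ and $U$ is Nash and nowhere zero near $[0,1]^d$.

This follows from resolution of singularities [Hironaka 1964]. Make $X$ bounded, write each $f_i$ as a quotient of bounded functions, and take the joint graph of these functions. Resolve its Zariski closure so that the coordinates and the polynomials describing the graph become normal crossings. The images of finitely many orthants of Nash charts then cover the graph up to a set of smaller dimension, to which induction applies.

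Both facts are effective. A Nash function is locally a coordinate of a nonsingular solution of a polynomial system [Bochnak et al. 1998, §8.4], and finitely many such systems suffice near a compact set. Once the exponents, degrees and numbers of pieces are fixed, each conclusion is therefore a first-order statement about coefficients. By Tarski's theorem, the coefficients can be chosen real algebraic and found by enumeration.

## 3 Warm-up: A Normal Form That ADEV Always Differentiates Correctly

We begin with the target of the compiler.

**Definition 3.1 (normal form).** A program is in *normal form of order $k\ge1$* if it is

```
λθ. do { coin ← flip ½
         u    ← uniform
         let s = if coin then 1 else u^n
         x_i  ← normal_REINFORCE (θ_i, ⌊s⌋)      (i = 1, …, m)
         y    ← R (coin, u, x)
         return ⌊y⌋ }
```

where $n\ge1$ is fixed, $R$ is a division-free arithmetic program on non-smooth values, and every output of $R$ satisfies

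$$|y|\le Cs^k\langle x\rangle^M.\tag{4}$$

Every normal form is well typed, since $R$ has no access to $\theta$.

**Lemma 3.2 (correctness of normal forms).** The loss of a normal form of order $k$ is $C^k$ on $\mathbb R^m$. ADEV's gradient estimator for it is unbiased at every $\theta$, and all its moments are locally bounded in $\theta$. The domination condition holds if, for every compact $K\subset\mathbb R^m$,

$$\mathbb E_{\mathit{coin},u}\ s^{-m-1}\!\int\mathbb E\big[\,|y|\ \big|\ \mathit{coin},u,x\big]\,e^{-\operatorname{dist}(x,K)^2/4}\,dx<\infty.\tag{5}$$

In particular, it holds when $k\ge m+1$.

*Proof.* Fix *coin* and $u$, and let $\bar y(x)$ be the mean output of $R$. The conditional loss $g(\theta)=\int\bar y(x)\gamma_s(x-\theta)\,dx$ is smooth, with

$$\partial^\alpha g(\theta)=s^{-|\alpha|}\,\mathbb E[\bar y(\theta+sZ)H_\alpha(Z)],$$

where $H_\alpha$ is a Hermite polynomial. For $|\alpha|\le k$, (4) bounds this by $C\langle\theta\rangle^M$, uniformly in *coin* and $u$. By dominated convergence the loss is $C^k$, with gradient $\mathbb E[yZ/s]$, where $Z=(x-\theta)/s$.

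The only nonzero tangents in ADEV's translation come from the draws of $x$. Its output is therefore $y(x-\theta)/s^2=yZ/s$. This is unbiased, and its norm is at most $C\langle\theta\rangle^M\langle Z\rangle^{M+1}$.

Finally, the witness depends on $\theta$ only through $\gamma_s(x-\theta)$. For $s\le1$ and $\theta\in K$, the gradient of this factor is at most $Cs^{-m-1}e^{-\operatorname{dist}(x,K)^2/4}$. This gives the criterion (5). ∎

## 4 Expanding Expected Values While Keeping Their Estimators

To reach a normal form, we must turn bounds on means into bounds on outputs. This section describes losses in a way that allows the conversion. It follows the integration method of Lion and Rolin [1998] and Cluckers and Miller [2011], with a different class of coefficients.

### 4.1 Coefficients

**Definition 4.1.** A function $G:\mathbb R^p\to\mathbb R$ belongs to $\mathcal S^N$ if it is $C^N$ and each partial derivative of order at most $N$ has an estimator that is bounded over each compact subset of $\mathbb R^p$.

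The estimators need not be continuous or related to one another.

**Lemma 4.2 (closure properties).**

1. $\mathcal S^N$ is closed under sums, products, and precomposition with semialgebraic $C^N$ maps. It contains every semialgebraic $C^N$ function $U$, and contains $\log U$ if $U>0$.
2. If $G(v,u)\in\mathcal S^N$ and $l\ge0$, then $\int_0^1(\log u)^lG(v,u)\,du\in\mathcal S^N$.
3. If $G(v,w)\in\mathcal S^N$, with $w$ scalar, and $r\le N$, then
$$G(v,w)=\sum_{i<r}w^iG_i(v)+w^rG_r(v,w),\qquad G_0,\dots,G_r\in\mathcal S^{N-r}.$$

*Proof.* Part (1) follows from the product rule, the chain rule and equation (1). For (2), differentiate under the integral, and use that $(-\log u)^l/l!$ is the density of a product of $l+1$ independent uniforms. Part (3) is Taylor's formula. For $r\ge1$, its remainder

$$G_r(v,w)=\frac1{(r-1)!}\int_0^1(1-u)^{r-1}(\partial_w^rG)(v,uw)\,du$$

is covered by (1) and (2). ∎

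A function that is Nash near a compact set agrees on that set with a global semialgebraic $C^N$ function, by a piecewise polynomial cutoff. The extension can be chosen positive if the function is positive. We use such extensions without further comment.

The next lemma treats the one kind of integral that preparation leaves behind.

**Lemma 4.3 (two-sided integrals).** Given $l,N\ge0$, let $r=3N+l+2$. If $G(v,p,q)\in\mathcal S^{N+2r}$, with $p,q$ scalar, then there are $J_0,\dots,J_{l+1}\in\mathcal S^N$ such that, for all $c>0$,

$$I[G](v,c):=\int_c^1(\log\tau)^l\,G(v,c/\tau,\tau)\,\frac{d\tau}\tau=\sum_{j=0}^{l+1}(\log c)^jJ_j(v,c).$$

*Proof.* Two applications of Lemma 4.2(3) give

$$G=G_0(v)+p\,G_1(v,p)+q\,G_2(v,q)+pq\,G_3(v,p,q),$$

at the cost of two derivatives. The term $G_0$ contributes $-G_0(v)(\log c)^{l+1}/(l+1)$. The term $qG_2$ contributes

$$\int_0^1(\log u)^lG_2(v,u)\,du-c\int_0^1(\log c+\log u)^lG_2(v,cu)\,du,$$

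which has the required form by Lemma 4.2. After the substitution $\tau\mapsto c/\tau$, the term $pG_1$ contributes $\int_c^1(\log c-\log\tau)^lG_1(v,\tau)\,d\tau$, which is treated in the same way. The last term contributes $c\,I[G_3]$.

Repeating this $r$ times leaves a remainder $c^rI[\tilde G]$ with $\tilde G\in\mathcal S^N$. We claim that its extension by zero to $c\le0$ lies in $\mathcal S^N$.

Substitute $\tau=c+u(1-c)$ with $u\in(0,1)$, and note that $\partial_c(c/\tau)=u/\tau^2$. For $c>0$, each derivative of the remainder of order at most $N$ is an integral over $u$ of finitely many terms

$$P(c,u)\,c^{r-i}\,\tau^{-j}(\log\tau)^{l'}\,(\partial^\alpha\tilde G)(v,c/\tau,\tau).$$

Here $P$ is a polynomial, $i\le N$, $j\le2N+1$, $l'\le l$ and $|\alpha|\le N$. Sample $u$, and estimate the factors independently. The resulting estimator is locally bounded on $c>0$.

For $c\le1$ we have $c\le\tau\le1$. The estimator is then $O(c^{\,r-3N-1-l})=O(c)$, locally uniformly in $v$. So all these derivatives tend to zero as $c\downarrow0$, the extension is $C^N$, and its derivatives have locally bounded estimators. ∎

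### 4.2 Expandable Functions

**Definition 4.4.** A *frame* on $X$ consists of a semialgebraic function $a$, a tuple $b$ of positive semialgebraic functions, a tuple $\varphi$ of bounded semialgebraic functions, and a degree $\ell$. A function $F$ is *expandable* if there is one frame such that, for every $N$,

$$F=a\sum_{|\beta|\le\ell}(\log b)^\beta\,G_\beta(\varphi)\qquad\text{for some }G_\beta\in\mathcal S^N.\tag{6}$$

The frame must not depend on $N$. We will first resolve the singularities of the frame, and only then learn how many derivatives are needed. For computation, $F$ is presented by its frame and a procedure that, given $N$, returns the estimators required by Definition 4.1. All constructions below are effective on these presentations.

Expandable functions include the semialgebraic ones. They are closed under products and under precomposition with semialgebraic maps. They are closed under sums: given prefactors $a_1,a_2$, take $a=1+a_1^2+a_2^2$ and append $a_1/a$ and $a_2/a$ to $\varphi$. They are also closed under definition by semialgebraic cases, since a frame extends by $a=0$, $b=1$, $\varphi=0$.

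**Proposition 4.5 (integration).** From an expandable $f$ on $X\times\mathbb R^p$ one can compute an expandable $F$ on $X$ such that $F(x)=\int f(x,y)\,dy$ whenever $f(x,\cdot)$ is integrable.

*Proof.* It suffices to treat $p=1$. Indeed, if $f(x,\cdot)$ is integrable, then by Fubini's theorem the innermost integral is computed correctly almost everywhere, and we can iterate. A rational change of variables then lets us assume $y\in(0,1)$.

Apply Fact 2.3 to the frame of $f$. Graphs contribute nothing, so consider one band. Put

$$\tau=(\tilde y/B)^{1/n},\qquad c=(A/B)^{1/n},$$

so that $c<\tau<1$.

Every bounded monomial is a bounded semialgebraic function of $x$ times a nonnegative integer power of $\tau$ or of $c/\tau$. For a nonnegative exponent, boundedness of the coefficient follows by letting $\tau\uparrow1$. For a negative exponent, let $\tau\downarrow c$; if $c\equiv0$, the coefficient must vanish. This applies to the arguments of the units $U$. It also applies to the leading monomials of the components of $\varphi$, because units are bounded away from zero. Collect all these bounded coefficients in a tuple $\psi(x)$.

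Substitute into (6), expand the logarithms, and absorb the units and their logarithms using Lemma 4.2(1). For every $N$ we obtain

$$f\,|dy|=\tilde a(x)\,\tau^e\sum_{|\beta|+l\le\ell}(\log\tilde b(x))^\beta(\log\tau)^l\,G_{\beta l}(\psi(x),c/\tau,\tau)\,\frac{d\tau}\tau,$$

with $G_{\beta l}\in\mathcal S^N$. The functions $\tilde a,\tilde b,\psi$ and the integer $e$ do not depend on $N$.

*Case $c>0$.* If $e\ge0$, absorb $\tau^e$ into the coefficients. Otherwise write $\tau^e=c^e(c/\tau)^{-e}$ and absorb the second factor. Lemma 4.3 shows that the integral is expandable, with frame $\tilde a\,c^{\min(e,0)}$, $(\tilde b,c)$, $(\psi,c)$ and degree $\ell+1$.

*Case $c\equiv0$.* Expand each $G_{\beta l}(\psi,0,\tau)$ in $\tau$ to order $\max(0,1-e)$, using Lemma 4.2(3). The integrand becomes a principal part

$$\sum_{i\le-1}\sum_l\kappa_{il}(x)\,\tau^i(\log\tau)^l$$

plus an integrable remainder, whose integral has the form (6) by Lemma 4.2(2). No nonzero principal part is integrable. Hence the principal part is determined by $f(x,\cdot)$, independently of $N$, and it vanishes whenever $f(x,\cdot)$ is integrable. We take the integral of the remainder as this band's contribution.

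Summing over the bands gives $F$. ∎

**Corollary 4.6.** From an arithmetic program $t$ one can compute an expandable function on $\mathbb R^m$ that equals $L_t$ wherever $L_t$ is defined.

*Proof.* By Lemma 2.2(1) and Proposition 4.5, it suffices to show that the one-dimensional density $\gamma$ is expandable. Its normalizing constant belongs to every $\mathcal S^N$, by (3).

For $|z|\le1$, use $G(v)=e^{-v^2/2}$ at $v=z$. Its derivatives are polynomial multiples of $G$, so (2) applies.

For $|z|>1$, use $G(v)=e^{-1/(2v^2)}$ at $v=1/z$, with $G(0)=0$. Its derivatives vanish at zero. Elsewhere they are linear combinations of $\lambda^ie^{-\lambda}$ and $v\lambda^ie^{-\lambda}$, where $\lambda=1/(2v^2)$. Again (2) gives locally bounded estimators. ∎

## 5 Removing Cancellation from Estimators

We can now transfer bounds from a mean to an estimator. In the next theorem, $\sigma$ is a scale that tends to zero, and the sets $\{\rho\ge\eta\}$ play the role of compact sets.

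**Theorem 5.1 (removal of cancellation).** Let $F$ be expandable on $X$, and let $\sigma,\rho:X\to(0,1]$ be semialgebraic. One can compute a semialgebraic $Y$, a rational $\delta>0$, and integers $C,M$ such that

$$|Y(x,\omega)|\le C\,\sigma(x)^\delta\rho(x)^{-M}.\tag{7}$$

Moreover, $Y$ is an estimator of $F$ provided that

> (∗) for every $\eta>0$, on the set $\{\rho\ge\eta\}$, the function $F$ is bounded and tends to zero uniformly as $\sigma\to0$.

*Proof.* Apply Fact 2.4 to $\sigma$, $\rho$ and the frame of $F$. A chart and a preimage can be chosen semialgebraically for each point of $X$. So it suffices to construct $Y$ on one chart $\chi:(0,1)^d\to X$.

*Expansion.* Bounded functions have nonnegative exponents on the chart, so $\varphi\circ\chi$ is Nash near $[0,1]^d$. Hence, for every $N$,

$$F(\chi(w))=w^e\sum_\beta(\log w)^\beta G_\beta(w),\qquad G_\beta\in\mathcal S^N,$$

with $e\in\mathbb Z^d$ independent of $N$. Choose $r\ge1$ with $e_j+r\ge1$ for all $j$, and take $N=dr$. Apply Lemma 4.2(3) to order $r$ in each variable in turn. This writes $F\circ\chi$ as a finite sum of terms

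$$w^\alpha(\log w)^\beta G(w),\qquad\alpha\in\mathbb Z^d,\quad G\in\mathcal S^0,\tag{8}$$

in which $G$ does not depend on $w_j$ whenever $\alpha_j\le0$.

*Deletion.* Classify each index $j$ by the exponents of $w_j$ in $\rho\circ\chi$ and $\sigma\circ\chi$, which are nonnegative:

| Kind of $j$ | Exponent in $\rho$ | Exponent in $\sigma$ | A term (8) is *bad at $j$* if |
|---|---|---|---|
| free | positive | any | never |
| vanishing | zero | positive | $\alpha_j\le0$ |
| neutral | zero | zero | $\alpha_j<0$, or $\alpha_j=0<\beta_j$ |

For $j=1,\dots,d$ in turn, delete the terms that are bad at $j$.

We show that, under (∗), each round preserves the sum. Suppose the current terms sum to $F\circ\chi$ and $j$ is not free. Fix the other coordinates in $(0,1)$ and let $w_j\downarrow0$. The terms with $\alpha_j\ge1$ tend to zero. The others sum to

$$\sum_{i\le0}\sum_l\kappa_{il}\,w_j^i(\log w_j)^l,$$

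with coefficients independent of $w_j$.

Along this path $\rho$ is bounded below, so $F$ is bounded. If $j$ is vanishing, then also $\sigma\to0$, so $F\to0$. The functions $w_j^i(\log w_j)^l$ have pairwise distinct orders of growth, and therefore every bad coefficient $\kappa_{il}$ is zero. The other coordinates were arbitrary, so the deleted terms sum to zero on the whole chart.

*Estimation.* Estimate each surviving term by multiplying independent estimators of its factors, and let $Y$ be the sum. The estimator of $G$ is bounded on the cube. By §2.2, the factor $w_j^{\alpha_j}(\log w_j)^{\beta_j}$ has an estimator bounded by $Cw_j^{\alpha_j-1/2}$, and it is computed exactly if $\beta_j=0$.

So the $j$th factor is $O(w_j^{1/2})$ if $j$ is vanishing, $O(1)$ if $j$ is neutral, and bounded by a constant times a fixed power of $1/w_j$ if $j$ is free. Choosing $\delta$ small and then $M$ large gives (7). Neither the construction nor this bound uses (∗), and $C$ can be found by Tarski's algorithm. ∎

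**Corollary 5.2 (bounded losses have bounded programs).** Suppose the loss of an arithmetic program is defined and bounded on a semialgebraic set $X$. Then some arithmetic program with outputs in a fixed set $\{-C,0,C\}$ has the same loss on $X$.

*Proof.* Apply Corollary 4.6, then Theorem 5.1 with $\sigma=\rho=1$, then Lemma 2.2(2). ∎

## 6 Compiling Smooth Losses to Well-Typed Programs

### 6.1 Decomposing a Loss by Scale

Let $Q_j=(\Delta^j\gamma)/\gamma$, where $\Delta$ is the Laplacian on $\mathbb R^m$. This is an even polynomial with integer coefficients. Integration by parts gives $\mathbb E[Q_j(Z)P(Z)]=0$ for every polynomial $P$ of degree less than $2j$. For a continuous $L$ of polynomial growth, define

$$W_j(s,x)=\mathbb E[L(x+sZ)\,Q_j(Z)],\qquad0<s\le1.$$

The next lemma is a form of the reproducing formula of Calderón [1964].

**Lemma 6.1.** Let $L$ be $C^k$ and of polynomial growth, with $k\ge1$, and put $r=k+1$. For each compact $K$, the function $W_r/s^k$ is bounded on $(0,1]\times K$ and tends to zero uniformly on $K$ as $s\to0$. Moreover,

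$$L(\theta)=\mathbb E\,V(\theta+Z)+c_r\int_0^1\mathbb E\,W_r(s,\theta+sZ)\,\frac{ds}s,\tag{9}$$

where $V=\sum_{j<r}\frac{(-1)^j}{j!}W_j(1,\cdot)$ and $c_r=\frac{2(-1)^r}{(r-1)!}$. The integral is understood as a limit at $0$.

*Proof.* For $x\in K$, the error of the degree-$k$ Taylor polynomial of $L$ at displacement $v$ is at most $|v|^k\epsilon(|v|)$. Here $\epsilon$ can be chosen nondecreasing, of polynomial growth, and tending to zero at zero. Since $Q_r$ annihilates the Taylor polynomial,

$$|W_r(s,x)|/s^k\le\mathbb E\big[|Q_r(Z)|\,|Z|^k\epsilon(s|Z|)\big].$$

The first claim follows by dominated convergence.

For (9), let $U(\tau)=\mathbb E\,L(\theta+\sqrt\tau Z)$, which satisfies the heat equation $U'=\frac12\Delta_\theta U$. At $\tau=2s^2$ we have $U=\gamma_s*\gamma_s*L$, and so

$$\tau^jU^{(j)}(\tau)=s^{2j}\big(\gamma_s*\Delta^j\gamma_s*L\big)(\theta)=\mathbb E\,W_j(s,\theta+sZ).$$

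As $s\to0$, this tends to $L(\theta)\,\mathbb E\,Q_j(Z)$. That limit is $L(\theta)$ for $j=0$ and zero otherwise. Now integrate

$$\frac d{d\tau}\sum_{j<r}\frac{(-\tau)^j}{j!}U^{(j)}(\tau)=\frac{(-\tau)^{r-1}}{(r-1)!}U^{(r)}(\tau)$$

over $(0,2)$, and use $d\tau/\tau=2\,ds/s$. ∎

### 6.2 Correctness of the Compiler

**Theorem 6.2 (completeness).** There is an algorithm that takes an arithmetic program $t$ with $m$ parameters and an integer $k\ge1$, and returns a well-typed arithmetic program $t^\sharp$ with these properties:

1. The program $t^\sharp$ is in normal form of order $k$. In particular, ADEV's gradient estimator for it is unbiased everywhere and has locally bounded moments of all orders.
2. $L_{t^\sharp}=L_t$ on $\mathbb R^m$ if and only if $L_t$ is everywhere defined and $C^k$.

*Proof.* Let $r=k+1$. The algorithm has three steps.

*Step 1.* Compute the expandable function $L$ of Corollary 4.6. Each integrand $L(x+sz)Q_j(z)\gamma(z)$ is expandable. Apply Proposition 4.5 to compute expandable functions that equal $V$ and $W_r$ wherever their defining integrals exist.

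*Step 2.* Put $\rho=1/\langle x\rangle$. Apply Theorem 5.1 to $V$ with $\sigma=1$, and to $W_r/s^k$ with $\sigma=s$. Multiply the second result by $s^k$. This gives semialgebraic functions with

$$|\widehat V(x,\omega)|\le C\langle x\rangle^M,\qquad|\widehat W(s,x,\omega)|\le Cs^{k+\delta}\langle x\rangle^M.\tag{10}$$

*Step 3.* Choose an integer $n\ge1/\delta$, and set

$$Y(\mathit{coin},u,x,\omega)=\begin{cases}2\,\widehat V(x,\omega)&\text{if }\mathit{coin},\\[2pt]2c_r\,\dfrac nu\,\widehat W(u^n,x,\omega)&\text{otherwise.}\end{cases}$$

With $s$ as in Definition 3.1, (10) gives $|Y|\le Cs^k\langle x\rangle^M$. Lemma 2.2(2), applied in each branch, turns $Y$ into a program $R$. Let $t^\sharp$ be the resulting normal form.

These steps terminate for every $t$. Lemma 3.2 gives (1) and the "only if" direction of (2).

Now suppose that $L_t$ is everywhere defined and $C^k$. Then $L=L_t$ is locally bounded. By Theorem 5.1 with $\sigma=1$ and $\rho=1/\langle x\rangle$, it has an estimator of polynomial growth, so $L$ itself has polynomial growth. Hence the integrals in Step 1 exist, and $V$ is locally bounded. Lemma 6.1 gives (∗) for $W_r/s^k$. Therefore $\widehat V$ and $\widehat W$ are estimators of $V$ and $W_r$.

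The substitution $s=u^n$ turns $n\,du/u$ into $ds/s$. So the loss of $t^\sharp$ is the right side of (9), which converges absolutely by (10). ∎

The proof uses only that the loss is expandable. It therefore extends to parameters in ADEV's other smooth types, $\mathbb R_{>0}$ and $(0,1)$. The maps $\theta\mapsto\theta-1/\theta$ and $\theta\mapsto1/(1-\theta)-1/\theta$ are well-typed diffeomorphisms from these types onto $\mathbb R$, with semialgebraic inverses.

## 7 Stronger Guarantees for One Parameter

Theorem 6.2 proves unbiasedness directly. For an exact converse to ADEV's soundness theorem, the output must also meet the domination condition when $m=k=1$. The bound (10) is too weak for this. We improve it by using the fact that a loss in one variable has only finitely many singular points.

### 7.1 Meeting the Domination Condition

Let $L$ be expandable on $\mathbb R$. Compute a finite set $\Sigma$ of algebraic numbers outside which its frame is Nash, and put $D(x)=\min(1,\operatorname{dist}(x,\Sigma))$.

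**Lemma 7.1.** Suppose that $L$ is $C^1$, and let

$$F(s,x)=(s+D(x))^2\,W_2(s,x)/s^3.$$

For each compact $K$, $F$ is bounded on $(0,1]\times K$ and tends to zero uniformly on $K$ as $s\to0$.

*Proof.* As in Theorem 6.2, $L$ has polynomial growth. By (6), it is $C^\infty$ outside $\Sigma$. We first show that, on bounded sets,

$$|L^{(j)}(x)|\le C\,D(x)^{1-j}\qquad(x\notin\Sigma,\ 1\le j\le4).\tag{11}$$

Work on one side of a point of $\Sigma$, at distance $y$ from it. By Puiseux's theorem there are integers $n\ge1$ and $e$ such that, with $y=w^n$, we have $L=w^e\sum_l(\log w)^lG_l(w)$. The $G_l$ can be taken as smooth as we wish.

Taylor's formula now writes $L$ as a finite combination of functions $y^\alpha(\log y)^l$, plus a remainder whose first four derivatives in $y$ are bounded. Since $L'$ is bounded, only $1$, $y$ and terms with $\alpha>1$ can occur. This proves (11).

Next, let $x\in K\setminus\Sigma$ and $D=D(x)$. The cubic Taylor polynomial of $L$ at $x$ has error at most

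$$Cv^4D^{-3}\langle v\rangle^M$$

at displacement $v$. For $|v|\le D/2$, this follows from (11) with $j=4$. For $|v|>D/2$, bound the terms separately, using (11) and $|L(x+v)-L(x)|\le C|v|\langle v\rangle^M$. Since $Q_2$ annihilates cubics, we obtain $|W_2(s,x)|\le Cs^4D^{-3}$.

Fix $\Lambda\ge1$. Where $D>\Lambda s$, this bound gives $|F|\le C/\Lambda$. Where $D\le\Lambda s$, we have $|F|\le(1+\Lambda)^2|W_2|/s$, which is bounded and tends to zero uniformly by Lemma 6.1. Since $\Lambda$ is arbitrary, both claims follow. ∎

**Theorem 7.2 (completeness with domination).** For $m=k=1$, the algorithm of Theorem 6.2 can be chosen so that $t^\sharp$ always meets the domination condition.

*Proof.* In Step 2, apply Theorem 5.1 to the function $F$ of Lemma 7.1 in place of $W_2/s$, and multiply the result by $s^3/(s+D)^2$. This gives

$$|\widehat W(s,x,\omega)|\le C\,\frac{s^{3+\delta}}{(s+D(x))^2}\,\langle x\rangle^M,$$

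which implies (10). By Lemma 7.1, $\widehat W$ estimates $W_2$ whenever $L$ is $C^1$. So the proof of Theorem 6.2 goes through.

It remains to check (5). The branch with $s=1$ contributes a finite amount. Since $\Sigma$ is finite,

$$\int\frac{\langle x\rangle^M e^{-\operatorname{dist}(x,K)^2/4}}{(s+D(x))^2}\,dx\le\frac Cs.$$

Lemma 2.2(2) preserves absolute means. The other branch therefore contributes at most

$$C\int_0^1s^{-2}\cdot s^{3+\delta}\cdot s^{-1}\,\frac{ds}s<\infty.\qquad∎$$

### 7.2 Why the Gaussian Primitive Is Needed

The compiler introduces Gaussian draws even when the source has none. This is probably unavoidable. A real *period* is an absolutely convergent integral of a semialgebraic function, in our parameter-free sense. It is conjectured that $1/\pi$ is not a period [Kontsevich and Zagier 2001].

**Proposition 7.3.** The function $|\theta|^3$ is the $C^1$ loss of a deterministic arithmetic program. If it is also the loss of a well-typed arithmetic program that meets the domination condition and makes no Gaussian draws, then $1/\pi$ is a period.

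*Proof.* The first claim needs one comparison. For the second, let $h(\theta,u)$ be the witness, where $u$ ranges over a unit cube. Comparisons do not involve $\theta$. So $h(\cdot,u)$ is a rational function of bounded degree without real poles, whose coefficients are semialgebraic in $u$. Put

$$A(u)=\frac1\pi\int_0^\pi h(\cos\phi,u)\,d\phi=\sum_{|z_0|<1}\operatorname{Res}_{z=z_0}\frac{h\big((z+z^{-1})/2,\,u\big)}z.$$

The last expression shows that $A$ is semialgebraic. Domination and the integrability of $h(0,\cdot)$ give an integrable bound for $h$ over $|\theta|\le1$. By Fubini's theorem, $A$ is integrable and

$$\int A(u)\,du=\frac1\pi\int_0^\pi|\cos\phi|^3\,d\phi=\frac4{3\pi}.\qquad∎$$

## 8 Summary: Soundness and Completeness

Combining Theorems 6.2 and 7.2 with Lemma 3.2 and ADEV's soundness theorem gives the following characterization.

**Corollary 8.1.** Let $L$ be the loss of a loop-free arithmetic program, defined on all of $\mathbb R^m$.

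1. For each $k\ge1$, $L$ is $C^k$ if and only if it is the loss of a normal form of order $k$.
2. If $m=1$, then $L$ is $C^1$ if and only if it is the loss of a well-typed arithmetic program that meets ADEV's domination condition.

In both cases the new program can be computed from the old one. For the computed program, ADEV gives a gradient estimator with bounded running time that is unbiased at every parameter and has locally bounded moments of all orders.

## 9 Related Work

**Sound gradient estimation.** The language, the types and the question studied here come from Lew et al. [2023]. Lee et al. [2023] give a static smoothness analysis, and GradInf [Arya et al. 2026] builds estimators from couplings and inference. These works give sufficient conditions for correctness. To our knowledge, no earlier result derives a correct loop-free estimator from smoothness of the loss alone, for a language with arbitrary polynomial branching.

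**Parametric discontinuities.** Lee et al. [2018] estimate boundary terms for affine branch conditions. Teg [Bangaru et al. 2021], generalized likelihood ratio methods [Ren and Fu 2025] and the correction formula of Lakshtanov [2026] also work from the geometry of the discontinuities. Khajwal et al. [2023] smooth conditionals, which changes the objective by a controlled amount. These methods are practical. Ours is not, but it is exact and includes the parameters at which boundaries degenerate.

**Smoothing and debiasing.** At a fixed scale, our normal form gives the familiar Gaussian smoothing estimator [Nesterov and Spokoiny 2017]. Removing bias by sampling a level of approximation follows Rhee and Glynn [2015]. That method needs corrections that shrink fast enough relative to their cost. Theorem 5.1 supplies them at a cost independent of the level. Jacob and Thiery [2015] study constraints on the range of unbiased estimators when only samples are available; our compiler needs the program text.

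**Integration in tame geometry.** Power-logarithm expansions of subanalytic integrals are due to Lion and Rolin [1998], Comte et al. [2000] and Cluckers and Miller [2011]. Kaiser [2013] refines them for semialgebraic integrands, and Kaiser and Ruppert [2017] study Gaussian integrals over subanalytic sets. Lemma 4.3 is a finite-order relative of the Lion–Rolin splitting argument and of the singular asymptotics lemma of Brüning and Seeley [1985]. Reading boundedness off the individual terms of an expansion appears in Cluckers and Miller [2013].

What we add is that every term remains the mean of a suitably bounded program in the original language. For a single nonzero real period, Viu-Sos [2021] gives a representation, up to sign, as the volume of a compact semialgebraic set. Corollary 5.2 is a signed counterpart that is uniform over noncompact families and allows Gaussian weights.

## 10 Discussion

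**Cost.** The compiler uses quantifier elimination and resolution of singularities. We give no useful bounds on the size of its output or on the constants in its moment bounds, and we assume exact real arithmetic. Some cost is to be expected. A program can flip $n$ fair coins and return $2^n\theta$ if they satisfy a given formula, and zero otherwise. The derivative of its loss counts the satisfying assignments.

**Primitives beyond arithmetic.** Equations (1) and (2) eliminate factors $\log x$ and $e^{-\lambda}$ from a return value, for arithmetic $x>0$ and $\lambda\ge0$. So the theorems cover sums of integrable products of such factors with arithmetic expressions. The compiled term can also be used inside arbitrary well-typed ADEV code, subject to ADEV's usual domination check.

We do not prove completeness for unrestricted `exp` and `log`, trigonometric functions, geometric draws, the estimator combinator for exponentiation, or recursion. With `exp`, cancellation can occur beyond every finite order, and the argument of §5 no longer applies.

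**Domination with several parameters.** For $m\ge2$, the compiled estimator is unbiased for every $C^1$ loss, but we establish the domination condition only when the loss is $C^{m+1}$. Whether every $C^1$ arithmetic loss in several variables has a well-typed arithmetic program with a dominated witness remains open.

## References

- G. Arya, M. Huot, M. Schauer, A. K. Lew, F. A. Saad. 2026. GradInf: Gradient estimation as probabilistic inference. *PACMPL* 10 (PLDI).
- S. Bangaru, J. Michel, K. Mu, G. Bernstein, T.-M. Li, J. Ragan-Kelley. 2021. Systematically differentiating parametric discontinuities. *ACM Trans. Graph.* 40.
- J. Bochnak, M. Coste, M.-F. Roy. 1998. *Real Algebraic Geometry*. Springer.
- J. Brüning, R. Seeley. 1985. Regular singular asymptotics. *Adv. Math.* 58.
- A. P. Calderón. 1964. Intermediate spaces and interpolation, the complex method. *Studia Math.* 24.
- R. Cluckers, D. J. Miller. 2011. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Math. J.* 156.
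- R. Cluckers, D. J. Miller. 2013. Lebesgue classes and preparation of real constructible functions. *J. Funct. Anal.* 264.
- G. Comte, J.-M. Lion, J.-P. Rolin. 2000. Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.* 44.
- H. Hironaka. 1964. Resolution of singularities of an algebraic variety over a field of characteristic zero. *Ann. of Math.* 79.
- P. E. Jacob, A. H. Thiery. 2015. On nonnegative unbiased estimators. *Ann. Statist.* 43.
- T. Kaiser. 2013. Integration of semialgebraic functions and integrated Nash functions. *Math. Z.* 275.
- T. Kaiser, J. Ruppert. 2017. Asymptotics of parameterized exponential integrals given by Brownian motion on globally subanalytic sets. arXiv:1710.07085.
- B. Khajwal, C.-H. L. Ong, D. Wagner. 2023. Fast and correct gradient-based optimisation for probabilistic programming via smoothing. *ESOP*.
- M. Kontsevich, D. Zagier. 2001. Periods. In *Mathematics Unlimited: 2001 and Beyond*. Springer.
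- E. Lakshtanov. 2026. Unbiased Monte Carlo Greeks for discontinuous payoffs. arXiv:2609.06137.
- W. Lee, X. Rival, H. Yang. 2023. Smoothness analysis for probabilistic programs with application to optimised variational inference. *PACMPL* 7 (POPL).
- W. Lee, H. Yu, H. Yang. 2018. Reparameterization gradient for non-differentiable models. *NeurIPS*.
- A. K. Lew, M. Huot, S. Staton, V. K. Mansinghka. 2023. ADEV: Sound automatic differentiation of expected values of probabilistic programs. *PACMPL* 7 (POPL).
- J.-M. Lion, J.-P. Rolin. 1997. Théorème de préparation pour les fonctions logarithmico-exponentielles. *Ann. Inst. Fourier* 47.
- J.-M. Lion, J.-P. Rolin. 1998. Intégration des fonctions sous-analytiques et volumes des sous-ensembles sous-analytiques. *Ann. Inst. Fourier* 48.
- D. J. Miller. 2006. A preparation theorem for Weierstrass systems. *Trans. Amer. Math. Soc.* 358.
- Y. Nesterov, V. Spokoiny. 2017. Random gradient-free minimization of convex functions. *Found. Comput. Math.* 17.
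- X. Ren, M. C. Fu. 2025. Generalizing the generalized likelihood ratio method through a push-out Leibniz integration approach. arXiv:2504.19366.
- C.-H. Rhee, P. W. Glynn. 2015. Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.
- J. Viu-Sos. 2021. A semi-canonical reduction for periods of Kontsevich–Zagier. *Int. J. Number Theory* 17.
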